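# A Short Proof of Primal Convergence for Smoothed MAP Inference

Claude

*Autonomous unpublished manuscript*

Maximum a posteriori (MAP) inference in graphical models is often approximated by a linear program (LP), which is smoothed with entropy terms and solved in the dual. Meshi, Jaakkola and Globerson gave a local procedure that turns dual variables into a feasible primal point. Their main theorem bounds the error of this point linearly in the dual gradient, with a constant independent of the smoothing. The original proof treats two accuracy regimes separately, and solves an auxiliary optimization problem to bound the dual variables. Here we derive the theorem from one scalar inequality, with no bound on the dual variables. The argument also covers the accuracies between the two regimes, and supplies the constant in the dual convergence rates.

## 1 Introduction

Prediction problems in vision and language often ask for the assignment that maximizes a sum of local scores. A standard approach to this NP-hard problem is to relax it to an LP and minimize the dual one block at a time (Werner, 2007; Globerson and Jaakkola, 2008). Such updates can stall before the optimum, which is avoided by adding entropy terms of weight $1/\tau$ to the primal (Hazan and Shashua, 2010).

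Convergence rates for the smoothed problem were obtained by Meshi et al. (2012, 2014). We refer to their chapter as MJG and use the numbering of its draft. Their central result, Theorem 1.6, says that a dual gradient of size $\epsilon$ yields a feasible primal point with error at most $C_0\epsilon$, where $C_0$ does not depend on $\tau$. It is stated for $\epsilon$ in a set $R(\tau)$, which consists of all $\epsilon\ge1/\tau$ and, for $\tau\geq 1$, of values exponentially small in $\tau$.

The difficulty is that entropy is not Lipschitz. For large $\epsilon$, MJG bound the change in entropy by the maximal entropy. For small $\epsilon$, they bound the marginals away from zero. This requires an $\ell_1$ bound on the dual variables, which they obtain by dualizing a second convex program and constructing a feasible point for it (their Lemma 1.9).

Related analyses meet the same difficulty. The entropy estimate of Savchynskyy and Schmidt (2012) assumes marginals bounded away from zero. Lee et al. (2020b, Proposition 4) bound the unsmoothed error in pairwise models, using the rounding of Altschuler et al. (2017). Their bound has an additive term of order $1/\tau$, so it does not give the theorem for small $\epsilon$. For optimal transport and other regularized LPs, Dvurechensky et al. (2018) and Peyré (2026) work through bounds on the dual iterates. We are not aware of another proof of the theorem itself.

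Our proof never estimates the entropy separately. The duality gap is a relative entropy, and rounding raises each marginal by at most a small multiple of the uniform distribution. The gap is therefore controlled by the *uniform average* of the log-marginals, and this average is an affine function of the dual objective.

The ingredients are familiar. The relative entropy form of the gap is standard for exponential families (Wainwright and Jordan, 2008). Testing the dual against a strictly feasible point is the classical Slater argument (e.g., Nedić and Ozdaglar, 2009), and the uniform point appears in MJG's Lemma 1.9 and in the constants of Lee et al. (2020a). Our scalar inequality is an elementary relative of the reverse Pinsker inequalities (Sason and Verdú, 2016). The contribution is to combine them so that neither the dual variables nor the smallest marginal need to be bounded.

Section 2 sets up the problem and Section 3 gives the complete proof. Section 4 then recovers the dual rates, which now draw on the primal analysis.

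## 2 MAP and LP Relaxations

Let $X_1,\dots,X_n$ be finite label sets and $C$ a nonempty family of nonempty subsets of $\{1,\dots,n\}$, with $X_c=\prod_{i\in c}X_i$. Given real scores $\theta$, the MAP problem is to maximize $\sum_c\theta_c(x_c)+\sum_i\theta_i(x_i)$.

The index $\alpha$ ranges over all $m=n+|C|$ variables and factors. Vectors such as $\theta$ have one entry for each pair $(\alpha,x_\alpha)$. Logarithms, quotients and inequalities of vectors are entrywise, and $0\log0=0$. We write $\nu_c(x_i)$ for the sum of $\nu_c(x_c)$ over the variables in $c\setminus i$.

### 2.1 Smoothing the LP

The local polytope $\mathcal M_L$ is the set of vectors $\nu$ such that each $\nu_\alpha$ is a distribution and $\nu_c(x_i)=\nu_i(x_i)$ for all $c$, $i\in c$ and $x_i$. It contains the uniform point $u$, given by $u_\alpha(x_\alpha)=1/|X_\alpha|$. The LP relaxation maximizes $\nu\cdot\theta$ over $\mathcal M_L$, and its smoothed version is

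$$
P_\tau^*=\max_{\nu\in\mathcal M_L}P_\tau(\nu),\qquad P_\tau(\nu)=\nu\cdot\theta-\frac1\tau\,\nu\cdot\log\nu .
$$

### 2.2 The Dual of the Smoothed LP

Dual variables $\delta_{ci}(x_i)$ define the shifted scores

$$
\theta^\delta_c(x_c)=\theta_c(x_c)-\sum_{i\in c}\delta_{ci}(x_i),\qquad
\theta^\delta_i(x_i)=\theta_i(x_i)+\sum_{c\ni i}\delta_{ci}(x_i).
$$

The dual objective $F(\delta)=\sum_\alpha F_\alpha$ and the marginals $\mu=\mu(\delta)$ are given by

$$
F_\alpha=\frac1\tau\log\sum_{x_\alpha}e^{\tau\theta^\delta_\alpha(x_\alpha)},\qquad
\mu_\alpha(x_\alpha)=e^{\tau(\theta^\delta_\alpha(x_\alpha)-F_\alpha)} .
$$

Each $\mu_\alpha$ is a positive distribution, and the entries of $\nabla F(\delta)$ are the disagreements $\mu_i(x_i)-\mu_c(x_i)$.

For $\nu\in\mathcal M_L$ the shifts cancel, so $\nu\cdot\theta^\delta=\nu\cdot\theta$. Taking logarithms in the definition of $\mu$ therefore gives

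$$
\frac1\tau\,\nu\cdot\log\frac1\mu=F(\delta)-\nu\cdot\theta,
\qquad\text{and hence}\qquad
\frac1\tau\,\nu\cdot\log\frac\nu\mu=F(\delta)-P_\tau(\nu). \tag{1}
$$

Relative entropy is nonnegative, so the second identity implies weak duality: $P^*_\tau\le F^*:=\inf_\delta F(\delta)$.

Finally, set

$$
\Theta=\sum_\alpha(\max\theta_\alpha-\min\theta_\alpha),\qquad
H_{\max}=\sum_\alpha\log|X_\alpha|,\qquad
D=\Theta+\frac{H_{\max}+m}{\tau}.
$$

Since $F(0)\le\sum_\alpha\max\theta_\alpha+H_{\max}/\tau$, every $\nu\in\mathcal M_L$ satisfies

$$
P^*_\tau-\nu\cdot\theta\;\le\;F(0)-\nu\cdot\theta\;\le\;D-\frac m\tau. \tag{2}
$$

## 3 Primal Convergence

In general $\mu(\delta)$ lies outside $\mathcal M_L$. MJG repair it by the following procedure, whose second step is related to Burshtein (2009). Let $w_{ci}=|X_i|/|X_c|$.

> **Algorithm 1** (MJG, Algorithm 1.1). Rounding $\mu=\mu(\delta)$ to $\tilde\mu=\tilde\mu(\delta)$.
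>
> **Step 1.** For all $i$ and $c$, set
> $$\bar\mu_i(x_i)=\frac{\mu_i(x_i)+\sum_{c\ni i}w_{ci}\,\mu_c(x_i)}{1+\sum_{c\ni i}w_{ci}},\qquad
> \bar\mu_c(x_c)=\mu_c(x_c)-\sum_{i\in c}w_{ci}\big(\mu_c(x_i)-\bar\mu_i(x_i)\big).$$
>
> **Step 2.** Return $\tilde\mu=(1-\lambda)\bar\mu+\lambda u$, with the least $\lambda\in[0,1]$ that puts all entries in $[0,1]$.

Apart from feasibility, we need only that no entry grows by much. Let $K=4\max_c|c|\cdot\max_i|X_i|$.

**Lemma 1.** *If $\|\nabla F(\delta)\|_\infty\le\epsilon$, then $\tilde\mu\in\mathcal M_L$ and $\tilde\mu\le\mu+K\epsilon\,u$.*

*Proof.* The vector $\bar\mu_i$ is an average of distributions that are entrywise within $\epsilon$ of $\mu_i$, so it is such a distribution too. Thus the differences $\mu_c(x_i)-\bar\mu_i(x_i)$ are at most $2\epsilon$ in absolute value and sum to zero over $x_i$.

When $\bar\mu_c$ is summed over $x_{c\setminus j}$, the corrections with $i\ne j$ therefore vanish, and the remaining one gives $\bar\mu_c(x_j)=\bar\mu_j(x_j)$. So $\bar\mu$ satisfies the equality constraints of $\mathcal M_L$. The same holds for $u$, and hence $\tilde\mu\in\mathcal M_L$.

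Put $r=K\epsilon/2$. We have $|\bar\mu_i-\mu_i|\le\epsilon|X_i|\,u_i$ and $|\bar\mu_c-\mu_c|\le2\epsilon\sum_{i\in c}|X_i|\,u_c$, so $|\bar\mu-\mu|\le ru$. In particular $(\bar\mu+ru)/(1+r)$ is nonnegative. It is also normalized, so its entries lie in $[0,1]$. This shows $\lambda\le r/(1+r)\le r$, and

$$
\tilde\mu\le(1-\lambda)(\mu+ru)+\lambda u\le\mu+2ru. \qquad\square
$$

### 3.1 Primal Convergence Rate

**Theorem 2.** *For every $\tau>0$ and every $\delta$, if $\|\nabla F(\delta)\|_\infty\le\epsilon$ then*

$$
P^*_\tau-P_\tau(\tilde\mu(\delta))\le D\min\{1,K\epsilon\}.
$$

*In particular, if $\tau\ge1$ or $\epsilon\ge1/\tau$, the error is at most $C_0\epsilon$, where $C_0=K(\Theta+H_{\max}+m)$.*

The constant $C_0$ depends only on $\theta$ and its dimensions, and every $\epsilon\in R(\tau)$ is covered. So this contains Theorem 1.6 of MJG. For $\tau\ge1$ there is no restriction on $\epsilon$ at all. The Appendix shows that some restriction is necessary as $\tau\to0$.

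*Proof.* For $0<q<p\le1$, the inequality $\log t\le t-1$ gives

$$
p\log\frac pq=q\log\frac pq+(p-q)\log\frac pq\le(p-q)\Big(1+\log\frac1q\Big).
$$

For $0\le p\le q$ we have $p\log(p/q)\le0$. With $\eta=K\epsilon$, Lemma 1 therefore gives $\tilde\mu\log(\tilde\mu/\mu)\le\eta\,u\,(1+\log(1/\mu))$ in every entry. Sum over the entries and apply Eq. (1), with $\nu=\tilde\mu$ on the left and $\nu=u$ on the right:

$$
F(\delta)-P_\tau(\tilde\mu)\le\eta\Big(F(\delta)-u\cdot\theta+\frac m\tau\Big). \tag{3}
$$

If $\eta\le1$, then $(1-\eta)P^*_\tau\le(1-\eta)F(\delta)$, so Eq. (3) remains true with $P_\tau^*$ in place of $F(\delta)$ on both sides. Together with Eq. (2), this gives

$$
P^*_\tau-P_\tau(\tilde\mu)\le\eta\Big(P^*_\tau-u\cdot\theta+\frac m\tau\Big)\le\eta D .
$$

For any $\eta$ the error is at most $D$, by Eq. (2) and $P_\tau(\tilde\mu)\ge\tilde\mu\cdot\theta$. This proves the first claim. For the second, $KD\le C_0$ when $\tau\ge1$, while $D\le C_0/\tau\le C_0\epsilon$ when $\tau<1$ and $\epsilon\ge1/\tau$. $\square$

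To turn dual rates into primal rates, it is enough to move a single coordinate.

**Lemma 3.** *If a partial derivative of $F$ at $\delta$ equals $\gamma$, then changing that coordinate alone can lower $F$ by at least $\gamma^2/\tau$. Consequently $\|\nabla F(\delta)\|_\infty^2\le\tau(F(\delta)-F^*)$.*

*Proof.* At every point, the second derivative in $\delta_{ci}(x_i)$ is

$$
\tau\mu_i(x_i)(1-\mu_i(x_i))+\tau\mu_c(x_i)(1-\mu_c(x_i))\le\tau/2 .
$$

A step $s$ thus changes $F$ by at most $\gamma s+\tau s^2/4$. Take $s=-2\gamma/\tau$. $\square$

**Theorem 4.** *Suppose an algorithm reaches dual accuracy $F(\delta)-F^*\le\epsilon'$ within $g(\epsilon')$ iterations, for each $\epsilon'>0$. If $\tau\ge1$ or $\epsilon\ge1/\tau$, then it reaches $P^*_\tau-P_\tau(\tilde\mu(\delta))\le C_0\epsilon$ within $g(\epsilon^2/\tau)$ iterations.*

*Proof.* At dual accuracy $\epsilon^2/\tau$, Lemma 3 gives $\|\nabla F(\delta)\|_\infty\le\epsilon$. Apply Theorem 2. $\square$

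This is Theorem 1.8 of MJG, with the suppressed constant written out. The algorithm need not satisfy $F(\delta^t)\le F(0)$.

### 3.2 Comparing the Two Proofs

Eq. (3) replaces both entropy estimates of the original proof, the exponential lower bound on the marginals, and the auxiliary program behind the bound on $\|\delta\|_1$. It uses only weak duality and $\log t\le t-1$.

It also avoids two steps of that proof which need further work as written. The first is the identity $F(\delta)=P_\tau(\mu(\delta))$, whose right side is missing the term $\delta\cdot\nabla F(\delta)$. The second is the use of Lemma 1.9, which assumes $F(\delta)\le F(0)$, whereas the theorem is stated for all $\delta$.

## 4 Dual Convergence Rate Analysis

The proof of the main theorem is complete. MJG also use their bound on $\|\delta\|_1$ for the constants in the dual rates, and we now show that Eq. (3) replaces it there too. If $F(\delta)\le F(0)$, then weak duality, Eq. (2) and Eq. (3) with $\epsilon=\|\nabla F(\delta)\|_\infty$ give

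$$
F(\delta)-F^*\le F(\delta)-P_\tau(\tilde\mu(\delta))\le KD\,\|\nabla F(\delta)\|_\infty. \tag{4}
$$

### 4.1 Greedy and Stochastic Block Minimization

Let $\mathcal S$ be a partition of the dual coordinates. Each iteration minimizes $F$ exactly over one block $S\in\mathcal S$. The *greedy* schedule picks a block that maximizes $\|\nabla_SF\|_\infty$, and the *stochastic* schedule picks one uniformly at random. Below, $\|\cdot\|$ is the $\ell_\infty$ norm in the greedy case and the $\ell_2$ norm in the stochastic case. The following recursion is the standard one (Nesterov, 2012; MJG), included for completeness.

**Theorem 5.** *Suppose that at every iterate $F(\delta^t)-F^*\le B\|\nabla F(\delta^t)\|$, and that minimizing over any block $S$ lowers $F$ by at least $\|\nabla_SF(\delta^t)\|^2/k$. Let $\kappa=k$ for the greedy schedule and $\kappa=k|\mathcal S|$ for the stochastic one. Then $\mathbb E F(\delta^T)-F^*\le\kappa B^2/T$.*

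*Proof.* The sequence $a_t=\mathbb EF(\delta^t)-F^*$ is nonincreasing. By the choice of block and Jensen's inequality,

$$
a_t-a_{t+1}\ge\frac{\mathbb E\|\nabla F(\delta^t)\|^2}{\kappa}\ge\frac{a_t^2}{\kappa B^2}\ge\frac{a_ta_{t+1}}{\kappa B^2}. \tag{5}
$$

If $a_T>0$, divide by $a_ta_{t+1}$ and sum over $t<T$ to get $1/a_T\ge T/(\kappa B^2)$. $\square$

By convexity, $B$ may be any bound on the distance from the iterates to a minimizer, in $\ell_1$ (greedy) or $\ell_2$ (stochastic). This gives Theorems 1.2 and 1.3 of MJG. By Eq. (4), a run started at $\delta^0=0$ may simply use $B=KD$.

### 4.2 Analysis of the Block Updates

Consider a block made of the vectors $\delta_{ci}(\cdot)$ for one variable $i$ and $N$ factors containing it. Max-sum diffusion has $N=1$, and the star update uses all such factors. The next statement contains Propositions 1.4 and 1.5 of MJG.

**Proposition 6.** *Such a block satisfies the decrease condition of Theorem 5 with $k=\tau$ in $\ell_\infty$ and with $k=4\tau N$ in $\ell_2$.*

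*Proof.* The first claim follows from Lemma 3. Along a direction $v=(v_c)$ in the block, the second derivative of $F$ is

$$
\tau\operatorname{Var}_{\mu_i}\Big(\sum_cv_c\Big)+\tau\sum_c\operatorname{Var}_{\mu_c}(v_c)\le\tau(N+1)\|v\|_2^2\le2\tau N\|v\|_2^2 .
$$

Here we bounded each variance by the largest squared value and used Cauchy–Schwarz. The step $-\nabla_SF/(2\tau N)$ therefore lowers $F$ by at least $\|\nabla_SF\|_2^2/(4\tau N)$, and exact minimization does no worse. $\square$

Taking the largest $k$ over the blocks, we obtain for $\tau\ge1$ the rates of MJG: $O(\tau/\epsilon)$ iterations in the dual and $O(\tau^2/\epsilon^2)$ in the primal. In the stochastic case these hold in expectation, using Jensen's inequality in Lemma 3.

The primal rate improves to $O(\tau/\epsilon)$ if one rounds the iterate with the smallest gradient. This follows by the two-phase argument that Dvurechensky et al. (2018) used for Sinkhorn's algorithm.

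**Corollary 7.** *Start at $\delta^0=0$, and let $\hat\delta$ minimize $\|\nabla F\|_\infty$ among $\delta^0,\dots,\delta^{2T-1}$. Then $\mathbb E\big[F(\hat\delta)-P_\tau(\tilde\mu(\hat\delta))\big]\le\kappa(KD)^2/T$.*

*Proof.* Summing the first inequality of Eq. (5) over $T\le t<2T$ gives

$$
T\,\mathbb E\|\nabla F(\hat\delta)\|^2_\infty\le\kappa a_T\le(\kappa KD)^2/T .
$$

Hence $\mathbb E\|\nabla F(\hat\delta)\|_\infty\le\kappa KD/T$, and Eq. (4) completes the proof. $\square$

## 5 Discussion

The primal theorem and the constant in the dual rates both follow from Eq. (3). That inequality uses Algorithm 1 only through Lemma 1, so it applies to any rounding with a feasible output $\tilde\mu\le\mu+\eta u$. In particular, the rounded marginals may contain zeros.

Like the original analysis, ours needs finite scores, so that the uniform point has a finite value. Models with hard constraints would need a different reference point and a rounding adapted to it. We have not tried to optimize the dependence of $C_0$ on the number of labels.

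## Appendix: Small Values of $\tau$

MJG assume $\tau\ge1$ when they derive the high-accuracy part of $R(\tau)$. The following example shows that a lower bound on $\tau$ is needed there.

Take two binary variables, one factor $c=\{1,2\}$, and $\theta=0$. Fix any $s>0$, and set $\delta_{c1}=(s/\tau,0)$ and $\delta_{c2}=0$. Write $e^s/(1+e^s)=\frac12+a$. Then $\|\nabla F(\delta)\|_\infty=2a$ for every $\tau$. Algorithm 1 returns $\tilde\mu_1=(\frac12+\frac a3,\frac12-\frac a3)$, a uniform $\tilde\mu_2$, and their product as $\tilde\mu_c$. With $H$ denoting entropy,

$$
P^*_\tau-P_\tau(\tilde\mu)=\frac2\tau\big(\log2-H(\tilde\mu_1)\big).
$$

This tends to infinity as $\tau\to0$, however small the fixed gradient is.
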